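# On Linear Identifiability at Every Horizon: Exact Multi-Step Contrastive Models Are Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear identifiability guarantees that softmax models which fit the data exactly have linearly related representations. Contrastive predictive coding is a standard example, but it predicts many horizons with one target encoder, and this constrains the data it can fit. We determine the constraint for reversible Markov data on a connected manifold and analytic network encoders. A model of finite width is exact at every horizon only if the predictable part of the data is a linear Gaussian autoregression in suitable coordinates. We assume no parametric form for the dynamics or the marginal, and no tail bound. In the Gaussian case we find the least width exactly, and the latent coordinates are identifiable up to order and sign when their autocorrelations differ. Every other process needs unbounded width, even if one step can be predicted with a narrow model. Bounded encoders, with no smoothness assumption, can be exact only for finite-state dynamics.

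## 1 Introduction

Roeder, Metz and Kingma (2020) studied softmax models with inner-product logits. Under a diversity condition, two such models with the same conditional distribution have linearly related representations. To apply this to two training runs, one needs both to reach the same distribution. This is usually ensured by assuming that the model can fit the data exactly.

Their leading self-supervised example is Contrastive Predictive Coding (CPC; Oord et al., 2018), which they reduce to canonical form one horizon at a time. CPC, however, shares its target encoder across horizons. The predictive distribution at one horizon is a mixture of those at the previous one, and mixing rarely preserves an exponential family. We ask for which processes an exact fit is possible, and what it then identifies.

Our contributions are as follows.

- In Section 2, we put multi-step prediction in the canonical form of Roeder et al.
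- In Section 3, we prove that an exact fit at every horizon forces Gaussian latent dynamics. This gives an infinite lower bound on width for all other reversible processes, and the exact width for Gaussian ones. We also classify the bounded encoders.
- In Section 4, we show that one horizon imposes no such constraint, and that reversibility and connectedness cannot be dropped.

## 2 Model Family

### 2.1 Data Model

Let $X_0,X_1,\dots$ be a stationary Markov chain on a space $\mathcal X$, with marginal $\pi$ and transition operator $P$. Except in one example in Section 4, the chain is **reversible**: $(X_0,X_1)$ and $(X_1,X_0)$ have the same law. Thus $P$ is self-adjoint on $L^2(\pi)$.

At horizon $k$, the input is $x=X_0$ and the target is $y=X_k$. The candidate set $S$ consists of $y$ and independent draws from $\pi$. Write $r_k(x,\cdot)$ for the density of $P^k(x,\cdot)$ with respect to $\pi$. The posterior probability that a candidate $y$ is the target is proportional to $r_k(x,y)$.

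### 2.2 Canonical Multi-Step Form

A model of width $M$ has one target encoder $g:\mathcal X\to\mathbb R^M$ and one input encoder $f_k$ per horizon:

$$p_k(y\mid x,S)=\frac{\exp(f_k(x)^\top g(y))}{\sum_{y'\in S}\exp(f_k(x)^\top g(y'))}.$$

CPC takes $f_k=W_kc$ for a context network $c$. We allow arbitrary measurable $f_k$. The encoder $g$ is **exact at horizon $k$** if $r_k$ exists and, for some $f_k$ and $c_k$,

$$\log r_k(x,y)=f_k(x)^\top g(y)-c_k(x)\quad\text{almost everywhere.}\tag{1}$$

This is the condition for the model to equal the true posterior.

For a space $U$ of functions, $U\otimes U$ denotes the span of the kernels $a(x)b(y)$ with $a,b\in U$. A *slice* of a kernel is the function obtained by fixing one argument. Put $U_g=\operatorname{span}\{1,g_1,\dots,g_M\}$. Since $r_k$ is symmetric, (1) says that $\log r_k$ has a version in $U_g\otimes U_g$. We always use that version.

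**Regularity condition.** The space $\mathcal X$ is a connected real-analytic submanifold of a Euclidean space, $\pi$ has a positive continuous density on it, and $g$ is real-analytic. Both $\mathcal X$ and $g$ are definable in an o-minimal expansion of the real field.

Section 3.3 lists networks that satisfy this condition.

## 3 Model Identifiability

### 3.1 Latently Gaussian Chains

The logarithm of Mehler's kernel is

$$\Phi_\lambda(a,b)=\frac{2\lambda ab-\lambda^2(a^2+b^2)}{2(1-\lambda^2)}-\frac12\log(1-\lambda^2).$$

**Definition 1.** The chain is *latently Gaussian*, with rates $\lambda_1,\dots,\lambda_d\in(-1,1)\setminus\{0\}$, if there is a map $\xi:\mathcal X\to\mathbb R^d$ such that $\xi(X_0)\sim N(0,I_d)$ and

$$\log r_k(x,y)=\sum_{i=1}^d\Phi_{\lambda_i^k}\big(\xi_i(x),\xi_i(y)\big)\qquad(k\ge1).\tag{2}$$

Equivalently, the $\xi_i(X_t)$ are independent Gaussian AR(1) processes, and $X_t$ is drawn afresh from $\pi$ given $\xi(X_t)$. The case $d=0$ is an independent sequence.

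Let $m$ be the number of distinct values of $|\lambda_i|$. For the $j$-th value, let $R_j$ be the sum of the corresponding $\xi_i^2$.

### 3.2 Identifiability Analysis

**Theorem 1.** *Under the regularity condition, if $g$ is exact at every horizon, then the chain is latently Gaussian.*

*For a latently Gaussian chain, $g$ is exact at every horizon if and only if $\xi_1,\dots,\xi_d,R_1,\dots,R_m$ are affine functions of $g$. The least width is therefore $d+m$, and at that width $g$ is an invertible affine function of $(\xi,R)$.*

The proof embeds the chain in continuous time, shows that the resulting process cannot jump, and then shows that its geometry is flat and its drift linear. We state these steps as four lemmas, under the hypotheses of the first assertion. They are proved in Appendices A–D.

Write $P=O|P|$ with $O=\operatorname{sign}(P)$. Define $|P|^t$ by the spectral theorem, with $0^t=0$.

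**Lemma 1.** *Let $T_t$ be either $|P|^t$ or $O|P|^t$. For $\operatorname{Re}t>0$, the operator $T_t$ has kernel $e^{u_t}$, where $u_t$ is holomorphic in $t$ with values in the complexification of $U_g\otimes U_g$. For real $t$, the kernel $u_t$ is real and symmetric, and $u_t\to0$ as $t\to\infty$.*

From now on, $u_t$ and $\rho_t=e^{u_t}$ refer to the Markov semigroup $P_t=|P|^t$. Let $U\subseteq U_g$ be spanned by $1$ and the slices of $u_t$ for $t>0$.

**Lemma 2.** *There is $D\in U\otimes U$ such that $tu_t\to-D/4$ and $t^2\partial_tu_t\to D/4$ as $t\downarrow0$. The function $\sqrt D$ is a pseudometric.*

**Lemma 3.** *Suppose $U$ contains a nonconstant function. Then an open subset of $\mathcal X$ maps onto a ball $\Omega\subset\mathbb R^d$, with $d\ge1$, by an analytic submersion through which all functions in $U$ factor. On $\Omega$ there are an analytic Riemannian metric $q$ and an analytic vector field $b$ such that*

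$$\partial_t\rho_t(x,y)=(\Delta_q+b\cdot\nabla)_x\,\rho_t(x,y).$$

*Moreover, $D(x,y)\ge c|x-y|^2$ and $\int_\Omega\rho_t(x,y)\,dx\le C$ for some positive constants $c,C$.*

**Lemma 4.** *In the situation of Lemma 3, there are $\xi_1,\dots,\xi_d\in U$ forming local coordinates in $\Omega$, and $\gamma_i\in(0,1)$, such that locally*

$$u_t(x,y)=\sum_i\Phi_{\gamma_i^t}\big(\xi_i(x),\xi_i(y)\big)\qquad(t>0).\tag{3}$$

**Proof of Theorem 1.** If $U$ consists of constants, then $P$ is the projection onto constants and $d=0$. Otherwise (3) holds on an open set, and so on all of $\mathcal X\times\mathcal X$ by analyticity.

*The marginal.* Weight the law of $\xi$ by $\exp(-\sum_i\gamma_i^2\xi_i^2/(2-2\gamma_i^2))$. The identity $\int\rho_1(x,y)\,\pi(dy)=1$ prescribes the Laplace transform of this measure on an open set. The law $N(0,I_d)$ satisfies the same identity. By uniqueness of Laplace transforms, $\xi(X_0)\sim N(0,I_d)$.

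*The signs.* By Mehler's formula, $(\ker P)^\perp$ is the space $\mathcal H$ of square-integrable functions of $\xi$, and each eigenspace of $|P|$ in $\mathcal H$ consists of polynomials. On $\mathcal H$, the operator $O$ is an orthogonal involution that fixes $1$. It preserves positivity, because it is the strong limit of $O|P|^t$ as $t\downarrow0$.

For an indicator $1_A\in\mathcal H$, we have $0\le O1_A\le1$ and $\int(O1_A)^2\,d\pi=\int O1_A\,d\pi$. Hence $O1_A$ is an indicator, and $O$ is induced by a measure-preserving map of sets. In particular, $O\xi_i$ is standard Gaussian.

It is also a polynomial in $\xi$, since $O$ commutes with $|P|$. A polynomial of degree at least two grows at least quadratically on a cone, so it cannot have Gaussian tails. Thus $O\xi_i$ is linear. After an orthogonal change of coordinates that preserves the $\gamma_i$, we have $O\xi_i=\pm\xi_i$, and $O$ acts by this reflection. This proves (2) with $\lambda_i=\pm\gamma_i$.

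*The width.* Modulo constants, differences of slices of (2) span all the $\xi_i$. The sequences $k\mapsto\lambda^{2k}/(1-\lambda^{2k})$ are linearly independent for distinct $|\lambda|$, so the slices also give every $R_j$. The constants and the slices therefore span exactly $\operatorname{span}\{1,\xi,R\}$, which has dimension $1+d+m$. Exactness means that this space lies in $U_g$. ∎

**Corollary 1.**

(a) *Let $M_K$ be the least width of a regular encoder exact at horizons $1,\dots,K$, with $M_K=\infty$ if there is none. Unless the chain is latently Gaussian, $M_K\to\infty$.*

(b) *For a latently Gaussian chain, $\xi$ is determined up to reordering and orthogonal transformations among coordinates of equal rate. If the rates are distinct, it is determined up to order and sign.*

**Proof.** (a) The span of $1$ and the slices of $\log r_1,\dots,\log r_K$ increases with $K$ and has dimension at most $M_K+1$. If $M_K$ is bounded, the span stabilizes, and one encoder is exact at every horizon.

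(b) The centered differences of slices of $\log r_1$ span the linear functions of $\xi$. The $\xi_i$ form an orthonormal eigenbasis of $P$ on this space. ∎

For bounded encoders, including those normalized to the unit sphere, no regularity is needed. The following is proved in Appendix E.

**Theorem 2.** *Let $\mathcal X$ be any measurable space. If a bounded measurable encoder is exact at every horizon, then $\mathcal X$ has a finite partition such that every $r_k$ is almost everywhere constant on each product of cells.*

### 3.3 Discussion of the Conditions

Finite networks built from tanh, sigmoid, softplus, SiLU, GELU, softmax attention and regularized layer normalization are analytic and definable (Wilkie, 1996; Speissegger, 1999). The encoder need not be injective, so observations may contain unpredictable noise. Definability is used only in Lemma 3.

The bounds concern exact fit. We do not obtain a rate for the growth of $M_K$, or a bound on the error of the best model of a given width. Unbounded ReLU encoders fall outside both theorems.

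## 4 Varieties of Exact Models

**One horizon.** Take any bounded $g$ and any probability measure $\mu$. The joint law proportional to $e^{g(x)^\top g(y)}\mu(dx)\mu(dy)$ defines a reversible chain. Appending $\log(d\pi/d\mu)$ to $g$ gives an encoder exact at horizon one. So one-step exactness does not force Gaussianity.

**Spherical latents.** The von Mises–Fisher chain on a sphere of positive dimension has $r_1(x,y)\propto e^{\beta x^\top y}$ with $\beta>0$. The encoder $g(y)=y$ is exact at horizon one. No measurable encoder of finite width is exact at all horizons. If one were, a basis for the slices of the $\log r_k$ would be a bounded exact encoder, and Theorem 2 would make $r_1$ finite-valued.

**Disconnected spaces.** Every finite reversible chain with positive transitions is exact with a one-hot encoder. Its product with a latently Gaussian chain is exact with the concatenated encoder. Connectedness is therefore needed in Theorem 1.

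**Irreversible chains.** On the torus with uniform $\pi$, let

$$r_1\big((\alpha,\beta),(\alpha',\beta')\big)\propto e^{\cos(\alpha'-\beta)}.$$

Then $r_k=1$ for $k\ge2$, so $g=(\cos\alpha',\sin\alpha')$ is exact at every horizon. Reversibility is therefore needed in both theorems.

## 5 Related Work

The theorem of Roeder et al. has been extended to models without diversity (Marconato et al., 2025) and to models with nearby logits (Nielsen et al., 2026). Those results compare two models and leave open which data a model can fit. Yang et al. (2018) identified the rank of the log-probabilities as an obstacle to exact fit. Theorem 1 classifies the reversible chains on which regular encoders avoid that obstacle at every horizon.

Latent recovery theorems for contrastive learning typically prescribe the form of one conditional distribution (Zimmermann et al., 2021; Matthes et al., 2023; Rusak et al., 2024). Hyvärinen and Morioka (2017) recover non-Gaussian sources using a nonlinear scoring function.

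Two results about Gaussian representations are closest to ours. Eysenbach et al. (2024) derive Gauss–Markov structure from an exact contrastive critic, assuming that the representation has a Gaussian marginal. Klindt et al. (2026) single out Gaussian latents, among additive-noise models, as those that a Gaussian-regularized objective recovers linearly. Here neither the objective nor the hypotheses mention a Gaussian. Corollary 1(b) then follows by the classical separation of sources through their autocorrelations (Molgedey and Schuster, 1994).

In spirit, Theorem 1 is related to the study of finite-dimensional filters (Beneš, 1981). Several of its tools are classical. Lemma 2 is a version of Varadhan's (1967) formula, obtained by complex-time methods like those of Coulhon and Sikora (2008). Lemma 5 uses the standard differential-algebra argument for independence of exponentials (Rosenlicht, 1972). That constant volume density implies flatness goes back to the theory of harmonic manifolds (Lichnerowicz, 1944).

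## 6 Conclusion

For reversible data and regular encoders, assuming an exact multi-step fit amounts to assuming linear Gaussian latent dynamics. Within that class, linear identifiability improves to recovery of the latent components. Outside it, no finite width suffices, so a theory of multi-step representations must allow for misspecification.

## Appendix A: From Integer Horizons to Continuous Time

The pairing $\langle a,b\rangle=\int ab\,d\pi$ is bilinear. An operator $T$ *has kernel* $K$ if $\langle a,Tb\rangle=\iint a(x)K(x,y)b(y)\,d\pi\,d\pi$ for all continuous compactly supported $a,b$.

We first record why kernel identities hold pointwise. Suppose a self-adjoint $T$ has a positive continuous kernel $r$, and $T^2$ has a continuous kernel $r'$. Fatou's lemma gives $\|r(x,\cdot)\|_2^2\le r'(x,x)$ for every $x$. So $x\mapsto r(x,\cdot)$ is locally bounded and weakly continuous in $L^2$. Consequently, if $Q$ is bounded and $TQT$ has a continuous kernel, that kernel equals $\langle r(x,\cdot),Qr(y,\cdot)\rangle$ everywhere. Normalization and the Chapman–Kolmogorov equation likewise hold everywhere.

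### A.1 Proof of Lemma 1

**Large times.** For $\operatorname{Re}t>2$, the operator $T_t$ has kernel

$$K_t(x,y)=1+\big\langle r_1(x,\cdot)-1,\;T_{t-2}(r_1(y,\cdot)-1)\big\rangle.$$

Since $P^2$ has a positive kernel, it fixes only constants. By the spectral theorem, $K_t(x,y)\to1$ as $\operatorname{Re}t\to\infty$, uniformly in $\operatorname{Im}t$. Thus $\log K_t(x,y)$ is bounded and holomorphic on a right half-plane, which may depend on $(x,y)$.

Choose sample pairs at which evaluation gives coordinates on $U_g\otimes U_g$. On a half-plane $\operatorname{Re}t>t_0$, let $u_t$ interpolate $\log K_t$ at these pairs. For any $(x,y)$, the difference $\log K_t(x,y)-u_t(x,y)$ vanishes at all large integers of one parity, because there $K_k=r_k$.

A bounded holomorphic function on a right half-plane that vanishes on a real arithmetic progression is zero, by the Blaschke condition. Hence $K_t=e^{u_t}$ for $\operatorname{Re}t>t_0$, and $u_t\to0$.

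**Continuation.** Write $u_t(x,y)=\sum B_{ij}(t)h_i(x)h_j(y)$ in a basis of $U_g$. Differentiation gives

$$\frac{d}{dt}\langle a,T_tb\rangle=\sum_{i,j}B_{ij}'(t)\,\langle h_ia,\;T_t(h_jb)\rangle.\tag{4}$$

For fixed $t$, the kernels $h_i(x)h_j(y)e^{u_t(x,y)}$ are linearly independent. We can therefore choose finitely many pairs $(a,b)$ for which (4) is a square system in $B'(t)$ whose determinant is not identically zero. All pairings in (4) are holomorphic on $\operatorname{Re}t>0$. By Cramer's rule, $B'$ extends meromorphically to that half-plane.

**There are no poles.** Continue $u_t$ along paths that avoid the poles. The function $e^{u_t}$ remains the kernel of $T_t$, so it is single-valued. At a pole $t_1$, its negative Laurent coefficients are continuous kernels of the zero operator, and so they vanish.

Thus $e^{u_t(x,y)}$ is holomorphic at $t_1$. Its order of vanishing is the residue of $\partial_tu_t(x,y)$. This residue is continuous in $(x,y)$ and integer-valued, so it is constant by connectedness. A positive value would give $T_{t_1}=0$, whereas $T_{t_1}1=1$. Hence $B'$ has no pole. Reality and symmetry persist under continuation. ∎

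### A.2 Proof of Lemma 2

Let $\|\cdot\|$ be the maximum modulus over the sample pairs. Put $F(\sigma)=2+\|u_\sigma\|$ and $p=\dim\mathcal X$.

Near any $x$, the function $u_\sigma(x,\cdot)$ is $C_xF(\sigma)$-Lipschitz. Integrating the probability density $\rho_\sigma(x,\cdot)$ over a ball of radius $c_x/F(\sigma)$ gives the upper bound in

$$1\le\rho_\sigma(x,x)\le C_xF(\sigma)^p.\tag{5}$$

The lower bound holds because $\rho_\sigma(x,x)=\|\rho_{\sigma/2}(x,\cdot)\|_2^2$. By Cauchy–Schwarz,

$$|\rho_t(x,y)|^2\le\rho_\sigma(x,x)\,\rho_\sigma(y,y)\qquad(\operatorname{Re}t\ge\sigma).\tag{6}$$

At each sample pair, $C\log F(\sigma)-\operatorname{Re}u_t$ is therefore positive and harmonic on $\operatorname{Re}t>\sigma$. Harnack's inequality between $\sigma+\delta\le1$ and $2$ gives

$$F(\sigma+\delta)\le C\delta^{-1}\log F(\sigma).\tag{7}$$

We claim that $F(\sigma)=O(\sigma^{-2})$. Suppose that $F_0=F(\sigma_0)$ exceeds both $4\sigma_0^{-2}$ and a sufficiently large constant. Set $\sigma_{j+1}=\sigma_j-2^{-j}F_0^{-1/2}$. By (7) and induction,

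$$F(\sigma_{j+1})\ge\exp(2^jF_0^{1/2}/C)\ge4^{j+1}F_0.$$

But $\sigma_j$ converges to a positive number, at which $F$ is continuous. This proves the claim.

On the disc $|t-1|<1$ we have $|t|^2<2\operatorname{Re}t$. By (5) and (6), $t^{4p}\rho_t$ is bounded there at each sample pair. Hence

$$\varphi(\zeta)=C+4p\log\zeta-u_{1/\zeta}$$

has positive real part on $\operatorname{Re}\zeta>1/2$. For such a function, the Julia–Carathéodory theorem says that $\varphi(\zeta)/\zeta$ and $\varphi'(\zeta)$ have the same finite limit as $\zeta\to+\infty$. This gives both limits in the lemma.

Equations (5) and (6) give $D(x,x)=0$ and $D\ge0$. Restricting the Chapman–Kolmogorov integral to a small neighborhood of $w$ and scaling the times to zero gives

$$\frac{D(x,y)}{s+t}\le\frac{D(x,w)}s+\frac{D(w,y)}t.$$

Optimizing over $s,t$ gives the triangle inequality for $\sqrt D$. ∎

## Appendix B: Exponentials of Finite-Rank Kernels

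Let $I$ be an open interval and $Y$ a connected analytic manifold. A kernel on $I\times Y$ has *finite rank* if it is a finite sum of products $a(t)b(y)$ of analytic functions. It is *additive* if it has the form $a(t)+b(y)$.

**Lemma 5.** *If $w_1,\dots,w_n$ and $\sum_je^{w_j}$ are real kernels of finite rank, then every $w_j$ is additive.*

**Proof.** Group the $w_j$ modulo additive kernels. Each group sums to $ce^w$ with $c>0$ of finite rank. If some $w_j$ is not additive, we obtain a nontrivial linear relation among exponentials of pairwise inequivalent kernels, over the field of ratios of finite-rank kernels.

Take a shortest such relation, divide by one term, and differentiate in $t$. The result is shorter, so its coefficients vanish. Thus $\partial_tc+c\,\partial_tw=0$ for some nonzero $c=c_0/c_1$ and some non-additive $w$. Equivalently,

$$c_0\,\partial_tc_1-c_1\,\partial_tc_0=c_0c_1\,\partial_tw.\tag{8}$$

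Some slice $\partial_tw(t_*,\cdot)$ is nonconstant, hence transcendental over $\mathbb R$. By the extension theorem for valuations, the fraction field of the analytic functions on $Y$ has a valuation, trivial on $\mathbb R$, that is negative on this slice.

For each $h\in\{c_0,c_1,\partial_tw\}$, the valuation has a minimum on the finite-dimensional span of the slices $h(t,\cdot)$. The elements of larger value form a proper subspace, so $h(t,\cdot)$ attains the minimum for all $t$ outside a discrete set. The slices of $\partial_th$ lie in the same span. For generic $t$, the right side of (8) therefore has smaller valuation than the left, a contradiction. ∎

## Appendix C: Proof of Lemma 3

Let $\mathcal T$ consist of the pairs $(t,y)$ with $t>0$ rational and $y$ in a countable dense subset of $\mathcal X$. By analyticity in $t$, the space $U$ has a basis $1,z_1,\dots,z_N$ with $z_j=u_{t_j}(\cdot,y_j)$, where $(t_j,y_j)\in\mathcal T$ and $t_j\ge1$.

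Kernels in $U\otimes U$ are affine in each of $z(x)$ and $z(y)$, so they extend to $\mathbb R^N\times\mathbb R^N$. Let $\theta(t,y)$ be the gradient of $u_t(\cdot,y)$ with respect to $z$. By Lemma 2, $\theta=O(1/t)$ as $t\downarrow0$.

Put $\mathcal Z=z(\mathcal X)$, and let $d$ be its dimension. We use three facts about definable sets (van den Dries, 1998):

- The frontier $\overline{\mathcal Z}\setminus\mathcal Z$ has dimension less than $d$.
- Outside a set of dimension less than $d$, the closure $\overline{\mathcal Z}$ is locally a $C^1$ manifold of dimension $d$.
- For a definable map on $\overline{\mathcal Z}$, the values with infinite fibers form a set of dimension less than $d$.

By analyticity, $z$ has rank $d$ almost everywhere. So for almost every $x$, the set $\overline{\mathcal Z}$ is an analytic $d$-manifold near $z(x)$, and $z$ is a submersion onto it at $x$. Use a linear projection as a chart. In this chart the measure $z_*\pi$ dominates a positive multiple of Lebesgue measure near $z(x)$. By Lebesgue differentiation, for almost every $x$ it gives mass $O(\varepsilon^d)$ to the $\varepsilon$-ball about $z(x)$.

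### C.1 A Lévy–Khintchine formula

If $\phi=P_t\phi_0$ with $\phi_0\in L^2$, the spectral theorem gives

$$\iint(\phi(x')-\phi(x))^2\,P_s(x,dx')\,\pi(dx)\le C_\phi s.\tag{9}$$

Apply this to the functions $\rho_t(\cdot,y)$ with $(t,y)\in\mathcal T$. Apply it also to $\psi=P_{1/2}\sum_n1_{\mathcal X\setminus K_n}$, where the $K_n$ are increasing compact sets with $\pi(K_n)\ge1-4^{-n}$.

The function $\psi$ prevents escape to infinity. If $\psi(x')\le R$, then $P_{1/2}(x',K_n)\ge1/2$ for $n\ge2R$, and Chapman–Kolmogorov bounds each $e^{z_j(x')}$ below. So $z$ is bounded on each sublevel set of $\psi+\sum_je^{z_j}$.

Take a summable weighted combination of the inequalities (9) and apply Fatou's lemma. For almost every $x$, there is a sequence $s\downarrow0$ along which all the inner integrals are $O(s)$. Fix such an $x$. Let $s\nu_s$ be the law of $v=z(x')-z(x)$ under $P_s(x,dx')$. Along the sequence,

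$$\sup_s\int(|v|^2\wedge1)\,d\nu_s<\infty,\qquad\lim_{R\to\infty}\sup_s\nu_s(|v|>R)=0,\tag{10}$$

and $\sup_s\int(e^{\theta\cdot v}-1)^2\,d\nu_s<\infty$ for each $\theta=\theta(t,y)$ with $(t,y)\in\mathcal T$.

Chapman–Kolmogorov gives $\int(e^{\theta\cdot v}-1)\,d\nu_s\to\partial_tu_t(x,y)$. The bounds above give tightness and uniform integrability. Passing to a subsequence, we obtain

$$\partial_tu_t(x,y)=\beta\cdot\theta+\theta^\top a\,\theta+\int\big(e^{\theta\cdot v}-1-\theta\cdot\tau(v)\big)\,J(dv)\qquad((t,y)\in\mathcal T).\tag{11}$$

Here $\tau$ is bounded and continuous, with $\tau(v)=v$ for $|v|\le1$. The matrix $a\succeq0$ is half the limiting second moment at the origin. The measure $J$ lives on $(\overline{\mathcal Z}-z(x))\setminus\{0\}$ and integrates $|v|^2\wedge1$. The limit $\beta=\lim\int\tau\,d\nu_s$ exists because the $\theta(t_j,y_j)$ are the coordinate vectors.

### C.2 Nondegeneracy

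Let $q$ be half the Hessian of $D(x,\cdot)$ at $x$, in the chart. It is positive semidefinite. By Lemma 2, locally uniformly in $\eta\in\mathbb R^d$,

$$s^{d/2}\rho_s(x,x+\sqrt s\,\eta)=\exp\big(\alpha_s+\ell_s\cdot\eta-\eta^\top q\,\eta/4+o(1)\big)$$

for some $\alpha_s\in\mathbb R$ and $\ell_s\in\mathbb R^d$.

By (10), some fixed ball $|\eta|\le R$ has probability at least $1/2$. The upper bound on $z_*\pi$ then gives $\alpha_s+R|\ell_s|\ge-C$. The unit ball at distance $R+2$ in the direction of $\ell_s$ has probability at most one. The lower bound on $z_*\pi$ then gives $\alpha_s+(R+1)|\ell_s|\le C$.

So $\alpha_s$ and $\ell_s$ are bounded. For a subsequential limit, Fatou's lemma gives $\int e^{\ell\cdot\eta-\eta^\top q\eta/4}\,d\eta<\infty$. Hence $q$ is positive definite.

Consider the affine map $\Lambda(z)=D(z,\cdot)\in U$. On the diagonal, $\partial_x\partial_yD=-2q$, so $\Lambda\circ z$ has rank $d$ almost everywhere. By the facts about definable sets, for almost every $x$ the fiber of $\Lambda|_{\overline{\mathcal Z}}$ through $z(x)$ is finite and lies in $\mathcal Z$. Since $\sqrt D$ extends to a pseudometric on $\overline{\mathcal Z}$, this fiber is $\{z'\in\overline{\mathcal Z}:D(z(x),z')=0\}$.

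### C.3 There are no jumps

Let $v$ lie in the support of $J$, put $z'=z(x)+v$, and suppose $D(z(x),z')>0$. Choose $y$ in the dense set with $z(y)$ close to $z'$. For small $t$, Lemma 2 gives $\theta(t,y)\cdot v'\ge c/t$ for all $v'$ near $v$.

This neighborhood contributes at least $c'e^{c/t}$ to (11). The integrand is everywhere at least $-(C/t)1_{|v'|>1}$, and all other terms in (11) are $O(t^{-2})$. This is impossible.

Thus $J$ consists of finitely many atoms, with masses $J_j$ at $v_j=z(x_j)-z(x)$. By continuity, (11) holds for all $(t,y)$. It shows that $\sum_jJ_je^{\theta(t,y)\cdot v_j}$ has finite rank. By Lemma 5, each kernel

$$\theta(t,y)\cdot v_j=u_t(x_j,y)-u_t(x,y)$$

is additive in $t$ and $y$. It tends to zero as $t\to\infty$, so it does not depend on $y$. The probability densities $\rho_t(x_j,\cdot)$ and $\rho_t(x,\cdot)$ are then proportional, hence equal. This gives $v_j=0$, a contradiction. Therefore $J=0$.

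### C.4 The equation

For smooth compactly supported $\phi$ on $\mathbb R^N$, we now have

$$\int[\phi(z(x)+v)-\phi(z(x))]\,d\nu_s\longrightarrow\beta\cdot\nabla\phi+\sum a_{ij}\partial_{ij}\phi.$$

The limit is local and depends only on $\phi|_{\mathcal Z}$, so it is a second-order operator in the chart. Keep the letters $a,\beta$ for its coefficients there. At almost every point of the chart, (11) becomes

$$\partial_tu=\sum a_{ij}(\partial_{ij}u+\partial_iu\,\partial_ju)+\beta\cdot\nabla u.\tag{12}$$

Multiplying by $t^2$ and letting $t\downarrow0$ gives $(\nabla_xD)^\top a\,\nabla_xD=4D$. Expansion at $y=x$ gives $a=q^{-1}$, which is analytic.

For a fixed small $t$, we can choose $d$ points $y$ with linearly independent gradients $\nabla_xu_t(x,y)$, because $\partial_x\partial_yD$ is invertible. Solving (12) at these points expresses $\beta$ analytically on a smaller ball $\Omega$. By continuity, (12) holds throughout $\Omega$, and it is the required equation. After shrinking $\Omega$, the last two assertions follow from $q\succ0$ and the lower bound on $z_*\pi$. ∎

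## Appendix D: Proof of Lemma 4

We use the following heat kernel expansion (Kannai, 1977; Ludewig, 2019). On a compact Riemannian $d$-manifold, let $k_t$ be the kernel of $e^{t(\Delta+b\cdot\nabla)}$ with respect to volume, where $b$ is smooth. Near the diagonal,

$$(4\pi t)^{d/2}\,e^{\operatorname{dist}(x,y)^2/4t}\,k_t(x,y)$$

has an asymptotic expansion in nonnegative integer powers of $t$. Its leading term is $\Theta(x,y)^{-1/2}\exp(\frac12\int_x^yb)$. The integral is along the short geodesic, and $\Theta$ is the Jacobian of the exponential map. In coordinates,

$$\Theta(x,y)^{-1}=\frac{\det(-\frac12\partial_x\partial_y\operatorname{dist}^2)}{\sqrt{\det q(x)\det q(y)}}.\tag{13}$$

### D.1 The metric is flat

After shrinking $\Omega$, extend $q$ and $b$ to a torus. Take a cutoff $\chi$ supported in $\Omega$ and equal to one near its center. For $y$ near the center, $\chi\rho_t(\cdot,y)$ solves the heat equation up to an error $O(e^{-c/t})$, since $D$ is bounded below where $\nabla\chi\ne0$.

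As $t\downarrow0$, this function has bounded mass and is exponentially small away from $y$. Along a subsequence it converges to $c(y)\delta_y$ for some $c(y)\ge0$. Duhamel's formula gives

$$\rho_t(x,y)=c(y)\,k_t(x,y)+O(e^{-c/t})$$

near the center. We have $c(y)>0$ because $\rho_t(y,y)\ge1$. On a smaller ball, the error is exponentially small relative to $k_t$. Thus $D=\operatorname{dist}^2$, and $u_t+D/4t+\frac d2\log(4\pi t)$ has an asymptotic power series. Its coefficients are successive limits in $U\otimes U$, so they belong to that space.

Put $\kappa=\frac12\log c$. The constant coefficient is $2\kappa(y)+\frac12\int_x^yb-\frac12\log\Theta$. Its diagonal shows that $\kappa$ is analytic, and its symmetry gives $b=-2\nabla\kappa$. It therefore equals

$$\kappa(x)+\kappa(y)-\tfrac12\log\Theta(x,y).$$

So $\log\Theta$ has finite rank. By (13), so does $\Theta^{-1}$, because $D$ has finite rank. Lemma 5, applied along line segments in $x$, shows that $\log\Theta$ is additive. It is also symmetric and zero on the diagonal. Hence $\Theta\equiv1$ and $\kappa\in U$.

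Along a unit-speed geodesic, let $A$ solve $A''+\mathcal RA=0$ with $A(0)=0$ and $A'(0)=I$, where $\mathcal R$ is the Jacobi curvature operator. The symmetric matrix $H=A'A^{-1}$ satisfies $H'+H^2+\mathcal R=0$. Since $\det A(s)=s^d$, we have $\operatorname{tr}H=d/s$, and so

$$\operatorname{tr}\big[(H-I/s)^2\big]=-\operatorname{tr}\mathcal R.$$

The left side tends to zero as $s\to0$, so the Ricci curvature vanishes at every starting point. The same identity then gives $H=I/s$, and hence $\mathcal R=0$.

### D.2 The potential is quadratic

Use flat coordinates on a ball. They belong to $U$, because $D=|x-y|^2$. Put $V=|\nabla\kappa|^2-\Delta\kappa$ and

$$w=u_t-\kappa(x)-\kappa(y)+\frac{|x-y|^2}{4t}+\frac d2\log(4\pi t).$$

With spatial derivatives taken in $x$, the equation becomes

$$\partial_tw+t^{-1}(x-y)\cdot\nabla w=\Delta w+|\nabla w|^2-V(x).\tag{14}$$

We have $w\sim\sum_{n\ge1}t^nw_n$ with symmetric $w_n\in U\otimes U$. Finite dimensionality justifies differentiating this expansion in $x$, and (14) then justifies differentiating it in $t$. With $w_0=0$, we get

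$$\big(n+(x-y)\cdot\nabla\big)w_n=\Delta w_{n-1}+\sum_{i+j=n-1}\nabla w_i\cdot\nabla w_j-V\,1_{n=1}.\tag{15}$$

For $y$ in the ball, the operator on the left is injective on smooth functions. Indeed, if it annihilates $h$, then $s^nh(y+s(x-y))$ is constant in $s$, hence zero.

**Step 1: each $w_n$ is rational.** Write $w_n=\sum_ia_i(x)b_i(y)$ with both families linearly independent. By injectivity, we can choose points $x_j$ such that the square matrix

$$\big[na_i(x_j)+(x_j-y)\cdot\nabla a_i(x_j)\big]_{j,i}$$

is invertible for some $y$. Its entries are affine in $y$. By induction, the right side of (15) at $x_j$ is rational in $y$. Cramer's rule makes the $b_i$ rational, and symmetry does the same for the $a_i$. In particular, $V$ is rational.

**Step 2: restrictions on singularities.** The *order* of a rational function at a point is the order of vanishing of its numerator minus that of its denominator. For each fixed real $y$ in the ball, we claim that every $w_n(\cdot,y)$ has:

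1. nonnegative order at each real point;
2. no pole along a complex hyperplane with a real normal;
3. degree at most two at infinity.

All these functions lie in the finite-dimensional space $U$, so their orders and degrees are bounded.

For (1) or (2), suppose the least order is $-\mu<0$, first attained at $n_0$. The term $|\nabla w_{n_0}|^2$ has order exactly $-2\mu-2$. In case (1), its leading part is a nonzero sum of real squares. In case (2), the normal has nonzero squared length. Every other term in (15) for $n=2n_0+1$ has larger order, a contradiction.

For (3), a maximal degree $\mu\ge3$ would in the same way produce an uncancelled term of degree $2\mu-2>\mu$.

**Step 3: the poles of $V$ lie on hyperplanes.** Suppose $V$ has a pole of order $\mu$ along an irreducible complex hypersurface $\Sigma=\{h=0\}$. The equation

$$-V=w_1+(x-y)\cdot\nabla w_1\tag{16}$$

shows that $\mu\ge2$ and that $w_1$ has a pole of order $\mu-1$ for generic $y$. On $\Sigma$,

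$$(h^{\mu-1}w_1)(x,y)=\frac{(h^\mu V)(x)}{(\mu-1)\,(x-y)\cdot\nabla h(x)}.$$

For generic $x\in\Sigma$, this function of $y$ lies in the complex span of the rational factors $b_i$ of $w_1$. It has a pole on the tangent hyperplane to $\Sigma$ at $x$. Only finitely many such hyperplanes can therefore occur, and $\Sigma$ is a hyperplane.

**Step 4: there are no poles.** Choose complex affine coordinates $(h,x')$. Write the polar part of $V$ along $\Sigma$ as $\sum_{j=1}^\mu p_j(x')h^{-j}$. By (16),

$$V(y+se)=-\frac{d}{ds}\big[s\,w_1(y+se,y)\big],$$

so $V$ has zero residues along generic complex lines. On the line $s\mapsto(s,x'+se')$, this says

$$\sum_{j=1}^\mu\frac{(e'\cdot\nabla)^{j-1}p_j(x')}{(j-1)!}=0.$$

The part of degree $\mu-1$ in $e'$ shows that $p_\mu$ is a nonzero polynomial of degree at most $\mu-2$.

Suppose $\Sigma$ contains a real point $a$. By Step 3, the denominator of $h^\mu V$ is a product of affine forms, none proportional to $h$. Restriction to $\Sigma$ preserves the order of this denominator at $a$, and cannot lower the order of the numerator. Hence

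$$\mu+\operatorname{ord}_aV\le\operatorname{ord}_ap_\mu\le\mu-2.$$

But Step 2(1) and (16) give $\operatorname{ord}_aV\ge-1$, a contradiction.

If $\Sigma$ has no real point, then the real and imaginary parts of its normal are linearly dependent. The normal can then be taken real, contradicting Step 2(2).

So $V$ is a polynomial. By Step 2(3) and (16), it has degree at most two.

### D.3 The expansion is exact

Two solutions of (14) coincide if they take values in a finite-dimensional space of smooth kernels and have asymptotic series without constant terms. Indeed, (15) determines their series, so their difference $\delta_t$ is $O(t^n)$ for every $n$. Equivalence of norms gives $\|\partial_t\delta_t\|\le(C/t)\|\delta_t\|$. Hence $\|\delta_t\|\le(t/s)^C\|\delta_s\|\to0$ as $s\downarrow0$.

For quadratic $V$, Mehler's formula supplies such a solution for small $t$, and it is quadratic in $(x,y)$. Thus $u_t-\kappa(x)-\kappa(y)$ is quadratic for small $t$, and for all $t$ by analyticity. Since $u_t\to0$ as $t\to\infty$, the function $\kappa$ is quadratic too.

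The operator $\Delta-2\nabla\kappa\cdot\nabla$ now has affine drift. Let $p_t(x,y)$ be its Gaussian transition density on $\mathbb R^d$. The same uniqueness statement, followed by analytic continuation in $t$, gives

$$\rho_t(x,y)=e^{2\kappa(y)}p_t(x,y).$$

Unless $\nabla^2\kappa$ is positive definite, $p_t\to0$ as $t\to\infty$, which contradicts $\rho_t\to1$. So $p_t$ is a stable Ornstein–Uhlenbeck kernel, with stationary density $e^{-2\kappa}$. Diagonalizing $\nabla^2\kappa$ and standardizing the coordinates gives (3). ∎

## Appendix E: Proof of Theorem 2

The kernels depend only on $g(x)$ and $g(y)$. We may therefore replace $\mathcal X$ by the compact support of the law of $g$, on which they are continuous. The first two parts of Appendix A.1 use neither smoothness nor connectedness, and so still apply.

**The operator has finite rank.** Take $T_t=|P|^t$. In (4), choose the test functions from the dense subspace spanned by $\ker P$ and the spectral subspaces $\{|P|\ge\varepsilon\}$. This is allowed because the kernels are bounded. Both sides of the linear system then have coefficients continuous on $\operatorname{Re}t\ge0$.

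The determinant has countably many interior zeros, and by the reflection principle it cannot vanish on a boundary interval. It is therefore nonzero on some closed ray $is+[0,\infty)$. Along that ray, $u_t$ continues to the boundary and stays bounded. The Hilbert–Schmidt norms of $|P|^{\sigma+is}$ are thus bounded as $\sigma\downarrow0$. Their squares increase to $\operatorname{rank}P$, so this rank is finite.

**The kernels take finitely many values.** For either choice of $T_t$, the kernel is now a finite sum

$$K_t(x,y)=1+\sum_j\pm|\lambda_j|^t\phi_j(x)\phi_j(y),$$

where $0<|\lambda_j|<1$ and the $\phi_j$ are continuous eigenfunctions of $P$. Its logarithmic derivative lies in the complexification of $U_g\otimes U_g$ for large $t$, and hence throughout $\mathbb C$ by meromorphic continuation.

Taking residues, the order of vanishing of $K_t(x,y)$ at any fixed $t$ is an integer-valued element of $U_g\otimes U_g$. Each such element is bounded, and finitely many of them span the rest. So only finitely many zero divisors occur as $(x,y)$ varies.

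By Hadamard factorization, an entire function of exponential type that tends to one on the positive real axis is determined by its zero divisor. Each $r_k$ is therefore finite-valued. Finitely many slices of the $\log r_k$ span all the others, and their joint level sets form the required partition. ∎
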